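# Sharp Connectivity Thresholds for Iterative Resilient Consensus with Multi-hop Communication

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how far relaying over $l\ge2$ hops can lower the node connectivity that guarantees resilient consensus. The setting is a synchronous network of $n\ge 2f+1$ nodes, at most $f\ge1$ of which are malicious. The algorithms are iterative: each node carries only its state from one step to the next, and this state must stay in the range of the initial normal states. For undirected networks, the least connectivity that always suffices is $\Theta(f+\sqrt{fn/l})$, with absolute constants. For fixed $f$ and $l$, it equals $\sqrt{fn/(2h)}+O(1)$, where $h=1$ for $l=2$ and $h=l-2+1/f$ for $l\ge3$. For directed networks, the least strong connectivity that always suffices is $n/(2l+1)+O(f)$. The upper bounds are attained by the MW-MSR algorithm of Yuan and Ishii. The lower bounds come from explicit networks on which every algorithm of the class fails.

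## I. Introduction

In resilient consensus, the normal agents of a network must agree on a value although up to $f$ agents transmit false data. When messages may travel through the whole network, the requirement on the topology is mainly one of connectivity. For undirected graphs, Byzantine agents can be tolerated with connectivity $2f+1$ and $n\ge3f+1$ nodes [1]. Malicious agents, which must send the same message to all neighbors, can be tolerated in binary consensus with connectivity $\lfloor3f/2\rfloor+1$ and minimum degree $2f$ [2].

The situation is very different for iterative algorithms that listen only to direct neighbors, such as the mean subsequence reduced (MSR) algorithms [3], [4]. Their success depends on graph robustness, and they can fail at connectivity as high as $\lfloor n/2\rfloor+f-1$ [5, Proposition 1].

Relaying over a bounded number $l$ of hops lies between these extremes. Su and Vaidya [6] characterized the graphs on which iterative Byzantine consensus is possible with $l$ hops, and crash faults were treated in [7]. For malicious agents, Yuan and Ishii [8] proposed the multi-hop weighted MSR (MW-MSR) algorithm and showed that it succeeds on graphs that are $(f+1,f+1)$-robust with $l$ hops. They later treated asynchronous Byzantine consensus [9]. A main message of [8] is that relaying reduces the connectivity that a network needs.

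These conditions range over all pairs of node sets, and they do not reveal the size of the reduction. The wheels in [6] and the cycles in [8] give quantitative examples, but only for $f=1$ at the smallest possible connectivity. In graph theory, connectivity and degree conditions for short disjoint paths between *all* pairs of nodes have been studied as Menger path systems [10]. Robustness asks for such paths only at some of the nodes, but for every division of the network. To our knowledge, the connectivity that forces it has not been determined for any fixed $l\ge2$, even in order of magnitude.

This paper determines that connectivity for both undirected and directed networks. The contribution has three parts.

First, for undirected networks the threshold is $\Theta(f+\sqrt{fn/l})$ for all $l\ge2$. For fixed $f$, a single relay thus lowers it from order $n$ to order $\sqrt n$. Lowering it to order $f$, as with flooding, takes order $n/f$ hops.

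Second, for fixed $f$ and $l$ we find the undirected threshold up to an additive constant. It is $\sqrt{fn/(2h)}+O(1)$, where

$$
h=h(f,l)=\begin{cases}1, & l=2,\\ l-2+1/f, & l\ge3.\end{cases}\tag{1}
$$

The third hop adds only $1/f$ to $h$, whereas every later hop adds $1$.

Third, the square-root gain depends on links being bidirectional. For directed networks the threshold is $n/(2l+1)+O(f)$.

In all three cases, the lower bound holds for arbitrary iterative update rules. Hence no such rule improves on the connectivity guarantee of the MW-MSR algorithm by more than the slack in these estimates.

Section II fixes the model, and Section III reduces the problem to the size of certain node sets. Sections IV and V treat undirected and directed networks. Section VI discusses the number of hops and Byzantine agents, Section VII evaluates the bounds in examples, and Section VIII concludes. The longest proof is in the Appendix.

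## II. Preliminaries and Problem Formulation

Throughout, $f\ge1$, $l\ge2$, and $n\ge2f+1$.

### A. Network Model

Let $G$ be a directed graph on a set $V$ of $n$ nodes. An undirected graph is one whose edges all exist in both directions. The graph is *$k$-connected* if it has more than $k$ nodes and stays strongly connected when fewer than $k$ nodes are deleted. All its in-degrees and out-degrees are then at least $k$. We write $G[U]$ for the subgraph induced by $U$.

An *$r$-fan* from a set $S$ to a node $v\notin S$ consists of $r$ paths from $S$ to $v$, any two of which share only $v$. We use two classical facts about a $k$-connected graph.

- **(Menger)** If $|S|\ge k$ and $v\notin S$, there is a $k$-fan from $S$ to $v$ whose paths meet $S$ only in their first nodes.
- **(König)** If $U$ and $S=V\setminus U$ both have at least $k$ nodes, there are $k$ pairwise disjoint edges from $S$ to $U$. Indeed, fewer than $k$ nodes cannot cover all edges from $S$ to $U$.

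When such edges have been chosen, we call their ends in $U$ *gates*. We write $s(b)\in S$ for the node matched to gate $b$.

### B. Multi-hop Communication and Threat Model

We follow the synchronous model of [8]. At each time $t$, every node sends its state along all paths of at most $l$ hops that start at it. A message consists of a value and its path, and normal nodes relay values unchanged. Let $\mathcal M_v[t]$ consist of the messages received by $v$, together with its own state. In an *$l$-hop algorithm*, each normal node updates by

$$
x_v[t+1]=g_{v,t}(\mathcal M_v[t]).\tag{2}
$$

The functions $g_{v,t}$ are arbitrary and may be designed with knowledge of the whole graph. Nothing but the state is carried over between steps. Without this restriction, nodes could simulate longer relays over several steps.

At most $f$ nodes are *malicious*. They may alter their own values and those they relay, but they cannot alter paths, and each transmission reaches all out-neighbors identically. As in [2], [6], a missing value is replaced by a fixed default.

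### C. Resilient Asymptotic Consensus

**Definition II.1.** An algorithm achieves *resilient consensus* on $G$ if the following hold for all initial states and all behaviors of at most $f$ malicious nodes.

1. Safety: the normal states stay between the smallest and the largest initial normal state.
2. Agreement: the normal states converge to a common limit.

**Definition II.2** ([8]). Given $F\subset V$ and $V_a\subset V$, let $Z_a$ be the set of nodes of $V_a$ that have an $(f+1)$-fan from $V\setminus V_a$ whose paths have at most $l$ hops and no inner node in $F$. The graph is *$(f+1,f+1)$-robust with $l$ hops* if, whenever $|F|\le f$ and $V_1,V_2$ are nonempty and disjoint,

$$
Z_1=V_1,\quad\text{or}\quad Z_2=V_2,\quad\text{or}\quad |Z_1|+|Z_2|\ge f+1.
$$

We then simply call the graph *robust*.

By the sufficiency part of [8, Theorem V.1], the MW-MSR algorithm, which has the form (2), achieves resilient consensus on every robust graph.

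**Definition II.3.** Let $K_{\rm rob}$ be the least integer $\kappa\ge1$ such that every $\kappa$-connected undirected graph on $n$ nodes is robust. Let $K_{\rm alg}$ be the least $\kappa\ge1$ such that on every such graph some $l$-hop algorithm achieves resilient consensus. Define $\vec K_{\rm rob}$ and $\vec K_{\rm alg}$ in the same way for directed graphs.

These numbers depend on $n$, $f$, and $l$. The result just quoted gives

$$
K_{\rm alg}\le K_{\rm rob},\qquad \vec K_{\rm alg}\le\vec K_{\rm rob}.\tag{3}
$$

## III. Obstructions to Consensus with Multi-hop Communication

We need one notion for the lower bounds and another for the upper bounds.

**Definition III.1.** Let $U$ be a nonempty node set of a graph, and let $S$ be its complement.

1. $U$ is *closed* if no node of $U$ has an $(f+1)$-fan from $S$ whose paths have at most $l$ hops.
2. $U$ is *covered* if for each $v\in U$ there is a set $T_v$ of at most $f$ nodes, with $v\notin T_v$, that meets every path of at most $l$ hops from $S$ to $v$.

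A covered set is closed. We never use the converse, since Menger's theorem fails in general for paths of bounded length [11]. Note that each node of a closed set has at most $f$ in-neighbors outside the set.

The first lemma is the indistinguishability argument of [4], [6], carried out under the broadcast constraint.

**Lemma III.1.** *If $G$ has two disjoint covered sets $U_1,U_2$, then no $l$-hop algorithm achieves resilient consensus on $G$.*

*Proof.* Take an algorithm that satisfies safety. Consider a run without malicious nodes in which the nodes of $U_a$ start with the value $a$, for $a=1,2$. We show by induction that they keep these values, so that agreement fails. Suppose they hold them at time $t$, and let $v\in U_a$.

In a second run, all nodes start with the value $a$, and the nodes of $T_v$ are malicious. Before time $t$ they transmit only the value $a$. At time $t$ they broadcast exactly what they broadcast at time $t$ in the first run. By safety, all normal states in the second run are always $a$.

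Consider a message path ending at $v$ at time $t$. If it meets $T_v$, its last node in $T_v$ emits the same value in both runs, and this value reaches $v$. Otherwise its source lies in $U_a$, and it delivers $a$ in both runs. Thus $\mathcal M_v[t]$ is the same in the two runs, and $x_v[t+1]=a$ in the first run as well. ∎

**Lemma III.2.** *Suppose that $G$ is $\kappa$-connected and not robust, and that $k=\kappa-3f\ge1$. Then $G$ has a $k$-connected induced subgraph $H$ with two disjoint sets $U_1,U_2$ that are closed in $H$ and have more than $k$ nodes each.*

*Proof.* Take $F,V_1,V_2$ violating Definition II.2. A node of $V_a\setminus Z_a$ has at least $\kappa$ in-neighbors, at most $f$ of them outside $V_a$. Hence $|V_a|\ge\kappa-f+1$.

Obtain $H$ by deleting $F\cup Z_1\cup Z_2$, which has at most $2f$ nodes, and let $U_a$ be what remains of $V_a$. Then $H$ is $k$-connected and $|U_a|>k$. Every fan in $H$ from the complement of $U_a$ starts outside $V_a$ and avoids $F$. Since $U_a\cap Z_a=\emptyset$, the set $U_a$ is closed in $H$. ∎

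It remains to find how small a covered or closed set can be in a highly connected graph.

## IV. Undirected Network

### A. Networks with Two Covered Halves

For $k\ge1$, put $m=\lceil k/f\rceil$ and

$$
N(k)=\begin{cases} m(f+k), & l=2,\\ m\big(f+(l-2)k\big)+\lceil m/f\rceil k, & l\ge3.\end{cases}
$$

**Lemma IV.1.** *For every $n\ge2N(k)$, there is a $k$-connected undirected graph on $n$ nodes whose node set splits into two covered sets.*

*Proof.* Split the nodes into two halves, each of size at least $N(k)$. Each half contains $m$ disjoint *columns*. A column is a sequence of layers, the first with $f$ nodes and the others with $k$ nodes each. Every layer is a clique, and consecutive layers are completely joined.

- If $l=2$, a column has two layers. All nodes of the half outside the first layers form a clique, called the *core*.
- If $l\ge3$, a column has $l-1$ layers. The nodes of the half outside the columns form a clique, again called the core. Choose $\lceil m/f\rceil$ disjoint $k$-node subsets of the core, called *hubs*. Assign each column to a hub, with at most $f$ columns per hub. Join the last layer of each column to its hub by a perfect matching.

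Finally, join the $mf$ first-layer nodes of one half to those of the other half by a perfect matching.

To check connectivity, delete fewer than $k$ nodes. Every layer of size $k$ keeps a node, so each column stays connected. Each column also stays attached to the core. For $l=2$ its second layer lies in the core, and for $l\ge3$ one of its $k$ matching edges to the hub survives. One of the $mf\ge k$ edges between the halves survives too. Thus the graph is $k$-connected.

Now take a path of at most $l$ hops from one half to a node $v$ of the other, and let $(s,b)$ be its last edge between the halves. The rest of the path starts at the first-layer node $b$ and has at most $l-1$ hops. If $l=2$, it stays in the column of $b$. If $l\ge3$, it needs $l-2$ hops to reach the last layer. It can therefore leave the column only in its final hop, which ends in a hub.

If $v$ lies in a column, let $T_v$ consist of the $f$ nodes of the other half that are matched to the first layer of that column. If $v$ lies in a hub, let $T_v$ consist of its at most $f$ neighbors in columns. Otherwise let $T_v=\emptyset$. These sets show that both halves are covered. ∎

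The hubs account for the term $1/f$ in (1). The paths from $f$ outside nodes reach a hub node through a single neighbor, so $f$ columns can share one hub.

### B. The Size of a Closed Set

The next lemma counts the neighbors of every third node on a path, a device familiar from diameter bounds [12]. We apply it to all paths of a shortest fan at once.

**Lemma IV.2.** *Let $H$ be a $k$-connected undirected graph with $k>2f$. Let $U$ be a closed set whose complement $S$ has at least $k$ nodes. Then*

$$
|U|\ge\frac{(l-1)(k-2f)^2}{12f}.
$$

*Proof.* Fix $v\in U$, let $r=\lceil k/2\rceil$, and choose an $r$-fan from $S$ to $v$ of minimum total length. Its paths have no chords and meet $S$ only in their first nodes. As $U$ is closed, at least $r-f$ of them have more than $l$ hops. For such a path $P=(p_0,p_1,\dots,v)$, call $\{p_1,\dots,p_{l-1}\}$ its *head*.

A node $z\in U$ has neighbors in at most $f$ heads. Otherwise, follow each of $f+1$ such paths to a neighbor of $z$ in its head and step to $z$. If the head contains $z$, simply stop at $z$. This gives an $(f+1)$-fan to $z$ with paths of at most $l$ hops, which is impossible.

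We next show that each head has many neighbors. Fix $P$ and $j\le l-1$. Call $z\in U$ *repeated* if it is adjacent to $p_j$ and to some $p_i$ with $1\le i\le j-3$. A repeated node is not on $P$, since $P$ has no chord. It must lie on another path of the fan, since otherwise $p_i,z,p_j$ would shorten $P$.

Suppose that another path $P'$ contains two repeated nodes, with $z$ before $z'$, and let $z'$ be adjacent to $p_i$, where $i\le j-3$. Replace $P$ and $P'$ by two new paths. One follows $P'$ to $z$ and then $P$ from $p_j$. The other follows $P$ to $p_i$ and then $P'$ from $z'$. The resulting fan uses no new node and omits $p_{i+1}$, contradicting minimality. Hence at most $r-1$ nodes are repeated.

It follows that each of $p_1,p_4,p_7,\dots$ in the head has at least $k-f-(r-1)\ge k/2-f$ neighbors in $U$ that are not adjacent to an earlier node of this list. So at least $(l-1)(k/2-f)/3$ nodes of $U$ have a neighbor in the head. There are at least $k/2-f$ heads, and each node is counted for at most $f$ of them. This gives the bound. ∎

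For fixed $f$ and $l$, the halves in Lemma IV.1 are in fact smallest possible up to a linear term.

**Lemma IV.3.** *There is a constant $C=C(f,l)$ with the following property. If $U$ is a closed set of a $k$-connected undirected graph $H$, and both $U$ and its complement have at least $k$ nodes, then*

$$
|U|\ge \frac{h}{f}k^2-Ck.
$$

*For $l=2$, one can take $C=1$.*

The proof is given in the Appendix.

### C. Connectivity Analysis

The first main result holds uniformly in all parameters.

**Theorem IV.1.** *For all $f\ge1$, $l\ge2$, and $n\ge2f+1$,*

$$
\max\Big\{f,\ \frac12\sqrt{\frac{fn}{l}}\Big\}<K_{\rm alg}\le K_{\rm rob}\le 5f+1+\sqrt{\frac{6fn}{l-1}}.
$$

*Proof.* The middle inequality is (3).

*(Necessity)* Join a node $u$ to $f$ nodes of a clique of size $n-1$. This graph is $f$-connected. The set $\{u\}$ is covered by means of the neighbors of $u$, and the clique by means of $u$. Lemma III.1 gives $K_{\rm alg}>f$.

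Let $k=\lfloor\frac12\sqrt{fn/l}\rfloor$. It remains to show $K_{\rm alg}\ge k+1$, and we may assume $k\ge f$. Then $m\le2k/f$, and

$$
2N(k)\le2m\big(f+(l-1)k\big)\le 4lk^2/f\le n.
$$

Lemmas IV.1 and III.1 give the claim.

*(Sufficiency)* Suppose that a $\kappa$-connected graph with $\kappa>5f+\sqrt{6fn/(l-1)}$ is not robust. Apply Lemma III.2, and then apply Lemma IV.2 to both closed sets. We obtain

$$
n\ge|U_1|+|U_2|\ge\frac{(l-1)(\kappa-5f)^2}{6f}>n,
$$

a contradiction. ∎

The second main result locates the threshold up to an additive constant.

**Theorem IV.2.** *Fix $f\ge1$ and $l\ge2$, and let $h$ be given by (1). As $n\to\infty$, both $K_{\rm alg}$ and $K_{\rm rob}$ equal*

$$
\sqrt{\frac{fn}{2h}}+O(1),
$$

*where the implied constant depends only on $f$ and $l$.*

*Proof.* *(Necessity)* We have $N(k)=hk^2/f+O(k)$. Hence $2N(k)\le n$ for some integer $k=\sqrt{fn/(2h)}-O(1)$. Lemmas IV.1 and III.1 give $K_{\rm alg}>k$.

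*(Sufficiency)* Suppose that a $\kappa$-connected graph with $\kappa>3f$ is not robust, and let $k=\kappa-3f$. Lemmas III.2 and IV.3 give $n\ge2hk^2/f-2Ck$. Thus $\kappa\le\sqrt{fn/(2h)}+O(1)$. Together with (3), this proves the theorem. ∎

**Remark IV.1.** For large $n$, passing from two hops to three multiplies the threshold by about $\sqrt{f/(f+1)}$, which is close to $1$ when $f$ is large. A small gap between two and three hops was also seen in the simulations of [8]. Those concern particular grid networks, whereas Theorem IV.2 concerns the worst case.

## V. Directed Network

With one-way links, a node can have many neighbors without bringing outside values any closer to the rest of its set. For fixed $l$, the threshold then stays linear in $n$.

**Theorem V.1.** *For all $f\ge1$, $l\ge2$, and $n\ge2f+1$,*

$$
\frac{n}{2l+1}<\vec K_{\rm alg}\le\vec K_{\rm rob}\le\frac{n}{2l+1}+5f+1.
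$$

*Proof.* *(Necessity)* Let $k=\lfloor n/(2l+1)\rfloor$. We must show $\vec K_{\rm alg}\ge k+1$, and may assume $k\ge1$. Take nodes $c_1,\dots,c_k$, and split the other nodes into sets $U_1,U_2$ of size at least $lk$ each. Add the following edges.

- For $a=1,2$, add $k$ disjoint chains $c_i\to u^a_{i,1}\to\dots\to u^a_{i,l}$, where all $u^a_{i,j}$ lie in $U_a$.
- Add edges from each $u^a_{i,l}$ to all other nodes of $U_a$.
- Add edges to each $c_i$ from all other nodes.

If fewer than $k$ nodes are deleted, then for each $a$ one entire chain survives. Every remaining node reaches every remaining $c_i$ directly, and reaches the rest of $U_a$ through that chain. So the graph is $k$-connected.

Consider a path of at most $l$ hops from outside $U_a$ to $v\in U_a$. Its last entry into $U_a$ is an edge $c_i\to u^a_{i,1}$, and its at most $l-1$ further hops must follow that chain. Thus $U_a$ is covered, with $T_v=\{c_i\}$ if $v$ is on the $i$th chain and $T_v=\emptyset$ if $v$ is on no chain. Lemma III.1 applies.

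*(Sufficiency)* Suppose that a $\kappa$-connected graph with $\kappa>n/(2l+1)+5f$ is not robust. Take $H,U_1,U_2$ from Lemma III.2, so that

$$
k>\frac{n}{2l+1}+2f.\tag{4}
$$

A node of $U_a$ has a $k$-fan from the complement of $U_a$ with all inner nodes in $U_a$. At least $k-f$ of its paths have more than $l$ hops. Hence $|U_a|\ge l(k-f)$.

Let $J$ be the set of nodes of $H$ outside $U_1\cup U_2$, and choose $k$ gates for $U_1$. The out-degrees of the gates sum to at least $k^2$. A node $z\in U_1$ has at most $f$ gates as in-neighbors, since the two-hop paths $(s(b),b,z)$ form a fan. The same bound holds for $z\in U_2$, since the gates lie outside $U_2$. Therefore $k^2\le fn+k|J|$, and (4) gives $|J|\ge k-(2l+1)f$. Altogether,

$$
n\ge2l(k-f)+k-(2l+1)f\ge(2l+1)(k-2f),
$$

which contradicts (4). ∎

## VI. Discussions on the Connectivity Thresholds

### A. The Number of Hops

The undirected bounds can also be read for a given connectivity $\kappa$. The worst-case number of hops is then governed by $fn/\kappa^2$.

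**Corollary VI.1.** *Let $\kappa\ge6f$. If $l>1+216fn/\kappa^2$, then the MW-MSR algorithm achieves resilient consensus on every $\kappa$-connected undirected graph with $n$ nodes. If $2\le l\le fn/(4\kappa^2)$, then there is such a graph on which every $l$-hop algorithm fails.*

*Proof.* In the first case, $\kappa-5f\ge\kappa/6>\sqrt{6fn/(l-1)}$, so the sufficiency argument of Theorem IV.1 applies. In the second case, $2N(\kappa)\le4l\kappa^2/f\le n$, so Lemmas IV.1 and III.1 apply. ∎

### B. Byzantine Agents

A Byzantine node may send different values to different neighbors.

**Corollary VI.2.** *The bounds on $K_{\rm alg}$ and $\vec K_{\rm alg}$ in terms of $n$, $f$, and $l$ in Theorems IV.1, IV.2, and V.1 remain valid when the adversaries are Byzantine.*

*Proof.* The lower bounds carry over because malicious behavior is a special case of Byzantine behavior.

For the upper bounds, we use the theorem of Su and Vaidya [6]. In our terms, it states that an $l$-hop algorithm tolerating $f$ Byzantine nodes exists if and only if, for every $F$ with $|F|\le f$, the graph $G-F$ has no two disjoint covered sets. Suppose that a $\kappa$-connected graph with $\kappa>3f$ violates this condition. Then $H=G-F$ is $(\kappa-f)$-connected and has two disjoint closed sets. Each has more than $\kappa-2f$ nodes, by the in-degree count in Lemma III.2. So the conclusion of Lemma III.2 holds, and this is all that the sufficiency proofs use. ∎

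## VII. Numerical Examples

The following values are obtained directly from the bounds above.

Let $n=10{,}000$ and $f=1$. With one hop, the MSR algorithm fails on a $5000$-connected undirected graph [5]. With two hops, $2N(70)=9940$, so every algorithm fails on some $70$-connected undirected graph. On the other hand, Lemmas III.2 and IV.3 show that a $75$-connected undirected graph that is not robust has at least $2\cdot72\cdot71=10{,}224$ nodes. Together with Theorem V.1, this gives, for $l=2$,

$$
71\le K_{\rm alg}\le K_{\rm rob}\le75,\qquad 2001\le\vec K_{\rm alg}\le\vec K_{\rm rob}\le2006.
$$

For an example with shared hubs, let $f=2$, $l=3$, and $k=100$. Each half in Lemma IV.1 has $50$ columns and $25$ hubs. We obtain a $100$-connected graph on $15{,}200$ nodes on which no three-hop algorithm tolerates two malicious nodes. The leading term of Theorem IV.2 at this size is about $100.7$.

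## VIII. Conclusion

We have quantified how much connectivity iterative resilient consensus can save through relaying. For fixed $f$ and $l\ge2$, the threshold is determined up to an additive constant in both undirected and directed networks, and the MW-MSR algorithm attains it to that accuracy. For undirected networks in which $f$ or $l$ grows with $n$, our bounds determine the order of the threshold, and its leading constant remains open in general.

## Appendix: Proof of Lemma IV.3

Let $S$ be the complement of $U$, and choose a set $B\subset U$ of $k$ gates. A path in $H[U]$ starting at a gate $b$ can be prefixed with $s(b)$. Since $U$ is closed, we have:

$(\ast)$ No node $v\in U$ is the end of $f+1$ paths in $H[U]$ that start at distinct gates, have at most $l-1$ hops, and pairwise share only $v$.

In particular, each node of $U$ is adjacent to at most $f$ gates. Each gate has at least $k-f$ neighbors in $U$, so $f|U|\ge k(k-f)$. This proves the case $l=2$.

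Now let $l\ge3$, and put $\lambda=fh=f(l-2)+1$. We must show

$$
f^2|U|\ge\lambda k^2-O(k).
$$

All implied constants depend only on $f$ and $l$. We may assume that $k$ is large and that $|U|\le\lambda k^2$.

*Step 1: Few gates are near any node.* For $v\in U$, let $S(v)$ be the set of nodes of $S$ that reach $v$ by a path of at most $l$ hops with all other nodes in $U$. Grow a breadth-first tree from $v$ without expanding nodes of $S$, and keep only the tree paths leading to $S(v)$. A node with $f+1$ children would lie in $U$ and have an $(f+1)$-fan from $S$ with paths of at most $l$ hops. So every node has at most $f$ children, and

$$
|S(v)|\le f^l.\tag{5}
$$

Consequently, at most $f^l$ gates are within distance $l-1$ of $v$ in $H[U]$.

*Step 2: Removing $O(k)$ exceptional nodes.* A *spider* consists of a center $x\in U\setminus B$ and $f+1$ paths in $H[U]$ from distinct gates to $x$. Each path must have at most $l-2$ hops and contain no gate except its first node. The paths may overlap. The *body* of the spider is the set of non-gate nodes on these paths.

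Choose a maximal family of spiders with pairwise disjoint bodies. We claim that a node $z\in U\setminus B$ is adjacent to at most $f+1$ of their centers. Otherwise, $z$ is adjacent to the centers of $f+1$ spiders whose bodies avoid $z$. Each has $f+1$ gates, so we can greedily choose one path from each, with distinct gates. Extending these paths to $z$ contradicts $(\ast)$.

Each center has at least $k-2f$ neighbors in $U\setminus B$. The family therefore has at most $(f+1)|U|/(k-2f)=O(k)$ members. Let $W$ be obtained from $U$ by removing $B$ and all the bodies. Then $|U\setminus W|=O(k)$.

For a gate $b$, a *$b$-path* is a path that starts at $b$ and has all its other nodes in $W$. Maximality of the family gives:

$(\ast\ast)$ Each $x\in W$ is the end of a $b$-path of at most $l-2$ hops for at most $f$ gates $b$.

*Step 3: A weighted count at each node.* Let $D_b$ be the set of nodes of $W$ reached by $b$-paths of at most $l-1$ hops. Let $R_b$ be the set of those $y\in D_b$ such that, for every $X\subset W\setminus\{y\}$ with $|X|\le fl$, some $b$-path of at most $l-1$ hops reaches $y$ and avoids $X$. Every neighbor of $b$ in $W$ belongs to $R_b$. We claim that

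$$
\sum_{b\in B}\big(|D_b|+(f-1)|R_b|\big)\le f^2|W|.\tag{6}
$$

Fix $y\in W$. Let $d$ be the number of gates with $y\in D_b$, and let $r$ be the number with $y\in R_b$. Take a breadth-first tree rooted at $y$ in $H[W]$. Each of the $d-r$ gates with $y\in D_b\setminus R_b$ has a neighbor at depth between $1$ and $l-2$ in this tree. Following the tree from that neighbor gives a $b$-path to $y$ of at most $l-1$ hops.

Let $p$ be the number of children of $y$ used by these paths. By $(\ast\ast)$, $d-r\le fp$. Choose one path through each of these children. The chosen paths pairwise share only $y$.

As long as at most $f$ paths have been chosen, they have at most $fl$ inner nodes. We can then add a path avoiding these nodes from any unused gate with $y\in R_b$. Hence $(\ast)$ forces $p+r\le f$. It follows that $d-r\le f(f-r)$, that is, $d+(f-1)r\le f^2$. Summing over $y$ gives (6).

*Step 4: A lower bound for each gate.* Let $Y_b$ be the set of nodes outside $W\cup\{b\}$ that are adjacent to $b$ or to the end of a $b$-path of at most $l-2$ hops. Put $e_b=|Y_b|$. We have $Y_b\cap S\subset S(b)$, and every node of $Y_b\cap U$ is within distance $l-1$ of $b$ in $H[U]$. Step 1 therefore gives

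$$
\sum_{b\in B}e_b\le f^l\big(k+|U\setminus W|\big)=O(k).\tag{7}
$$

We will prove that every gate satisfies

$$
|D_b|+(f-1)|R_b|\ge\lambda k-O(1+e_b).\tag{8}
$$

Summing (8) over the $k$ gates and using (6) and (7) then proves the lemma.

Inequality (8) is immediate if $e_b>k/2$ or $|D_b|\ge\lambda k$. So assume

$$
k':=k-e_b\ge k/2,\qquad |D_b|<\lambda k.
$$

Take a $k$-fan from $S$ to $b$, and traverse its paths from $b$. At least $k'$ of them avoid $Y_b$. On such a path, the first $l-1$ nodes after $b$ exist and lie in $W$. Indeed, if the first $j\le l-2$ of them lie in $W$, the path has not yet reached $S$, and its next node lies in $W\cup Y_b$.

We thus have $k'$ $b$-paths of exactly $l-1$ hops that pairwise share only $b$. Call them *rays*, and number the positions on each from $0$ at $b$. They show that

$$
|D_b|\ge(l-1)k'.\tag{9}
$$

Let $A$ be the set of ray nodes in positions $1,\dots,l-2$, so that $|A|=(l-2)k'$. All neighbors of a node of $A$ lie in $D_b\cup Y_b\cup\{b\}$, so at least $k'-1$ of them lie in $D_b$. Put $M=fl+2$. We make three observations.

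(a) *If $y\in W$ is adjacent to nodes of $A$ on $M$ different rays, then $y\in R_b$.* Given $X$ with $|X|\le fl$, one of these rays avoids $X\cup\{y\}$. Follow it to the neighbor of $y$ in $A$ and step to $y$.

(b) *The set $Q$ of ray nodes in positions $1,\dots,l-3$ that are not in $R_b$ has size $O(1)$.* Call two nodes of $Q$ *linked* if they have at least $(f+1)l$ common neighbors in $D_b$.

Suppose that $x\in Q$ is linked to nodes on $M$ different rays. Given $X\subset W\setminus\{x\}$ with $|X|\le fl$, choose such a node $x'$ whose ray avoids $X\cup\{x\}$. Then choose a common neighbor $z\in D_b$ of $x$ and $x'$ outside $X$ and outside that ray. Following the ray to $x'$ and then visiting $z$ and $x$ gives a $b$-path of at most $l-1$ hops that avoids $X$. Thus $x\in R_b$, a contradiction. So each node of $Q$ is linked to fewer than $Ml$ others.

If $Q$ contained $4\lambda$ pairwise unlinked nodes, inclusion–exclusion would give

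$$
|D_b|\ge4\lambda(k/2-1)-\binom{4\lambda}{2}(f+1)l\ge\lambda k
$$

for large $k$, contrary to our assumption. A maximal pairwise unlinked subset of $Q$ therefore has fewer than $4\lambda$ nodes, and $|Q|\le4\lambda Ml$.

(c) *Let $Q'$ be the set of ray nodes in position $l-2$ that are not in $R_b$, and let $q=|Q'|\le k$. Then*

$$
|R_b\setminus A|\ge q-e_b-Ml-M\lambda.
$$

This is trivial if $q<M\lambda$, so let $q\ge M\lambda$. By (a), a node of $Q'$ has fewer than $Ml$ neighbors in $A$, and hence at least $k'-Ml$ neighbors in $D_b\setminus A$. Also by (a), a node of $D_b\setminus R_b$ has fewer than $M$ neighbors in $Q'$. Counting the edges between $Q'$ and $D_b\setminus A$ yields

$$
q(k'-Ml)\le q\,|R_b\setminus A|+M\lambda k.
$$

Since $(q-M\lambda)(k-q)\ge0$, we have $M\lambda k/q\le k-q+M\lambda$. Dividing the previous display by $q$ proves (c).

By (b) and (c),

$$
|R_b|=|A|-|Q|-q+|R_b\setminus A|\ge(l-2)k-O(1+e_b).
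$$

Combining this with (9) and the identity $(l-1)+(f-1)(l-2)=\lambda$ gives (8). ∎
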